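# ∃ℝ-completeness of total ill-posedness in linear optimization under sparsity-preserving perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear optimization problem is totally ill-posed if arbitrarily small perturbations of its coefficients produce both inconsistent and solvable problems. When the constraints are finitely many and every coefficient may be perturbed, a criterion of Cánovas, López, Parra and Toledo recognizes this property in polynomial time. We determine its complexity, for rational problems with finitely many constraints, when part of the data is exact. Ill-posedness with respect to consistency remains polynomial, whichever coefficients are exact. Total ill-posedness is polynomial if the exact data are homogeneous constraints, and NP-complete if they are arbitrary constraints. If the exact data are the zero coefficients, as with relative rounding errors, it is complete for the existential theory of the reals. In this last model, deciding whether the optimal value can jump along solvable perturbations is equally hard, and a positive distance to solvability can be doubly exponentially small.

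**Key words.** Linear programming, semi-infinite programming, ill-posedness, structured perturbations, existential theory of the reals.

**Mathematics Subject Classification (2020):** 90C05, 90C31, 90C34, 90C60, 14P10.

## 1 Introduction

Let

$$\pi:\quad \text{Inf } c'x \quad \text{s.t. } a_t'x\ge b_t,\ t\in T, \tag{1}$$

be a linear optimization problem in $\mathbb R^n$, the prime denoting transposition. The index set $T$ is finite everywhere except in Theorem 2. With $A$ the matrix of rows $a_t'$, the *dual system* of $\pi$ is $\{A'y=c,\ y\ge0\}$.

To specify which data are uncertain, we attach a nonnegative *tolerance* to each coefficient of $\pi$ and collect the tolerances in a vector $\omega$. A coefficient with zero tolerance is *exact*. The *parameter space* $\Pi$ consists of the problems having the same exact coefficients as $\pi$, and perturbations are measured by

$$\delta(\pi_1,\pi):=\min\{\varepsilon\ge0 \mid |\pi_1-\pi|\le\varepsilon\omega\ \text{ coefficientwise}\}.$$

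The operations $int$, $cl$ and $bd$ on sets of problems refer to this space. Three choices of $\omega$ are of particular interest.

* In the *full model* every tolerance is 1.
* In the *row model* some whole constraints are exact, and every other tolerance is 1.
* In the *sparse model* $\omega=|\pi|$. Zeros remain zeros, and the other coefficients undergo relative errors, as in floating-point arithmetic.

We write $\Pi_c$, $\Pi_b$ and $\Pi_s$ for the sets of *consistent*, *bounded* (finite optimal value) and *solvable* problems, and $\Pi_d$ for the set of problems with a consistent dual system. For finite $T$ one has $\Pi_s=\Pi_b=\Pi_c\cap\Pi_d$. Following Cánovas, López, Parra and Toledo [7], we call $\pi$ *totally ill-posed* if it belongs to

$$bd(\Pi_c)\cap bd(\Pi_s)=bd(\Pi_c)\cap cl(\Pi_s).$$

The aim of [7], which builds on [8] and [9], is to recognize this property from the coefficients. Put

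$$C:=conv\{(a_t,b_t),\ t\in T\},\qquad H:=C+\mathbb R_+(0_n,-1),\qquad Z^+:=conv\{a_t,\ t\in T;\ c\}.$$

By [7, Corollary 1], in the full model with $T$ finite, total ill-posedness is equivalent to

$$0_{n+1}\in bd(H)\quad\text{and}\quad\big(0_n\in bd(Z^+)\ \text{ or }\ 0_{n+1}\in bd(C)\big). \tag{2}$$

These conditions can be checked by linear programming. Hantoute and López [14] extended the characterization to arbitrary index sets, still in the full model.

In applications, however, bounds on the variables and absent terms are usually known exactly. The row model is studied in [2] and [18]; in the latter, 71% of the NETLIB problems are found to have an infinite condition measure. Filipowski [11] introduced known zeros into Renegar's theory of computation with approximate data [20]. Structured distances to inconsistency are characterized by Peña [19] and Lewis [16]. For perturbations of a prescribed positive size, it is NP-hard to decide whether some perturbed problem is consistent [10, Chapter 2] or solvable (Garajová and Hladík [12]); see also [5]. These hardness results do not settle the questions about arbitrarily small perturbations, as (2) illustrates.

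This paper asks how far a criterion like (2) survives when part of the data is exact. For rational data and finite $T$ the answer is the following.

| Exact data | $\pi\in bd(\Pi_c)$ | Total ill-posedness |
|---|---|---|
| homogeneous constraints, such as $x\ge0$ | polynomial | polynomial |
| arbitrary constraints, or just bounds | polynomial | NP-complete |
| the zero coefficients | polynomial | ∃ℝ-complete |

The last entry is the main result. It says that recognizing total ill-posedness of a linear program under rounding errors is exactly as hard as deciding whether a system of polynomial equations has a real solution. Hence no polynomial-time criterion like (2) exists unless P = ∃ℝ, and no short certificates exist unless NP = ∃ℝ. The reason is a universality phenomenon in the spirit of Mnëv's theorem [17]: the normalized optimal solutions of nearby problems can accumulate, after projection, on any prescribed compact semialgebraic subset of a cube.

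In §3 we show that primal and dual consistency, taken separately, are tractable for every tolerance vector. In §4 we characterize total ill-posedness in the row model, also for semi-infinite problems with bounded coefficients, and deduce the first two lines of the table. The sparse model is treated in §5, and §6 contains examples.

## 2 Preliminaries

For $R\subset\mathbb R^n$ we put $R^o:=\{g\mid g'u\ge0 \text{ for all } u\in R\}$. Complexity statements refer to the Turing model, with rational data written in binary. We use freely the Farkas lemma, linear programming duality and the polynomial solvability of linear programming [24].

The class ∃ℝ consists of the decision problems that reduce in polynomial time to the following one: does a given Boolean combination of integer polynomial equations and inequalities have a real solution? One has NP ⊂ ∃ℝ ⊂ PSPACE, and neither inclusion is known to be strict; see [23].

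We denote by $\omega_{t0}$ the tolerance of $b_t$, and by $\omega_{tj}$ that of the $j$-th coordinate of $a_t$. The known results that we need are collected next.

**Proposition 1**

(i) *A point $x$ is feasible for some problem at distance at most $\varepsilon$ from $\pi$ if and only if*

$$b_t-a_t'x\le\varepsilon\Big(\omega_{t0}+\sum_{j=1}^n\omega_{tj}|x_j|\Big),\qquad t\in T. \tag{3}$$

*For a constraint that is an equation, the same holds with $|b_t-a_t'x|$ on the left.*

(ii) *Satisfiability of clauses with three distinct literals (3SAT) is NP-complete. So is satisfiability of clauses each of which contains only unnegated or only negated variables (Monotone SAT).*

(iii) *It is ∃ℝ-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_h$, $\xi_i\xi_j=1$ has a solution in $[\frac12,2]^p$.*

(iv) *There is an absolute constant $\kappa\in\mathbb N$ with the following property. Let $\Psi$ be a Boolean combination of sign conditions on integer polynomials of degree at most two in $N$ variables, with coefficients of bit size at most $\tau$. Let $\Phi(\eta)$ have the form $\exists z\,\Psi(\eta,z)$ or $\forall\varepsilon\,\exists z\,\Psi(\eta,\varepsilon,z)$, with $\eta,\varepsilon$ scalar. Then the truth value of $\Phi(\eta)$ is constant for $0<\eta\le2^{-\tau2^{\kappa N}}$.*

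**Proof.** (i) These are the theorems of Gerlach and of Oettli and Prager [10, Chapter 2].

(ii) See [13].

(iii) See [1], where the problem is called ETR-INV.

(iv) By [3, Theorem 14.16], $\Phi$ is equivalent to a quantifier-free formula whose polynomials have integer coefficients of bit size $\tau2^{O(N)}$. Now apply Cauchy's bound: a nonzero root of a nonzero integer polynomial with coefficients bounded by $M$ has modulus at least $1/(1+M)$. ■

## 3 Ill-posedness with respect to consistency

The absolute values make (3) nonconvex. We replace it by a linear system, at the cost of a factor depending only on $n$. Such a factor does not matter when one asks whether a distance is zero. Rump [22] proved an estimate of the same nature for the componentwise distance to singularity.

**Definition 1** *For $\varepsilon\ge0$ and $r=(r_0,\dots,r_n)\ge0$, let*

$$W(r,\varepsilon):=\Big\{(w_0,\dots,w_n)\ \Big|\ w_0\ge0,\ \ b_tw_0-\sum_{j=1}^na_{tj}w_j\le\varepsilon\sum_{j=0}^n\omega_{tj}r_j,\ t\in T\Big\}.$$

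*We denote by $\mathcal L(\varepsilon)$ the following linear system in the unknown vectors $r,p^0,q^0,\dots,p^n,q^n$:*

$$r\ge0,\quad r_0=1,\qquad p^j,q^j\in W(r,\varepsilon),\quad p^j_j-q^j_j\ge r_j\quad(j=0,\dots,n).$$

**Theorem 1** *Let $T$ be finite and let $\omega$ be arbitrary.*

(i) *If $\varepsilon^*\in[0,+\infty]$ is the infimum of the $\varepsilon$ for which $\mathcal L(\varepsilon)$ is consistent, then*

$$\varepsilon^*\le\delta(\pi,\Pi_c)\le3(n+1)^2\varepsilon^*.$$

(ii) *For rational $(\pi,\omega)$ of bit length $L$, each of the distances from $\pi$ to $\Pi_c$, $\Pi\setminus\Pi_c$, $\Pi_d$ and $\Pi\setminus\Pi_d$ is either zero or at least $2^{-\mathrm{poly}(L)}$, and one can decide which in polynomial time. In particular, membership of $\pi$ in $bd(\Pi_c)$, in $bd(\Pi_d)$ and in $int(\Pi_s)$ is decidable in polynomial time.*

**Proof.** (i) Suppose that $x$ satisfies (3), and put $w:=(1,x)$ and $r:=|w|$. Both $w$ and $0$ lie in $W(r,\varepsilon)$. We solve $\mathcal L(\varepsilon)$ by taking $(p^j,q^j)=(w,0)$ if $w_j\ge0$, and $(p^j,q^j)=(0,w)$ otherwise.

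Conversely, take a solution of $\mathcal L(\varepsilon)$ and put $\beta:=3(n+1)^2$. For $\theta\in[0,1]^{n+1}$, convexity gives

$$w(\theta):=\frac1{n+1}\sum_{j=0}^n\big(\theta_jp^j+(1-\theta_j)q^j\big)\in W(r,\varepsilon).$$

The coordinate $w_j(\theta)$ is affine in $\theta_j$, with slope at least $r_j/(n+1)$. So the set of $\theta$ with $|w_j(\theta)|<r_j/\beta$ has measure at most $2(n+1)/\beta$; it is empty if $r_j=0$. These $n+1$ sets have total measure at most $2/3$. Hence some $w\in W(r,\varepsilon)$ satisfies $r\le\beta|w|$. Then $w_0>0$, and $(w_1,\dots,w_n)/w_0$ satisfies (3) with $\beta\varepsilon$ in place of $\varepsilon$.

(ii) Write $\mathcal L(\varepsilon)$ as a system of inequalities and clear denominators. Its augmented matrix has, say, $N$ columns, with entries $\alpha_0+\alpha_1\varepsilon$, where $\alpha_0,\alpha_1$ are integers and $|\alpha_0|+|\alpha_1|\le M$. Every minor is an integer polynomial in $\varepsilon$ with coefficients bounded by $N!M^N$. By Cauchy's bound its sign is constant for

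$$0<\varepsilon\le\varepsilon_0:=(2+N!M^N)^{-1}.$$

The signs of the minors determine whether the system is consistent. Indeed, a consistent system has a feasible basic solution, and the slacks of a basic solution are signed quotients of minors.

Therefore $\varepsilon^*=0$ if $\mathcal L(\varepsilon_0)$ is consistent, and $\varepsilon^*\ge\varepsilon_0$ otherwise. Since $\mathcal L(\varepsilon_0)$ has polynomial bit length, (i) proves the assertion for $\Pi_c$.

By Proposition 1(i), splitting an equation into two independently perturbed inequalities does not change the distance to consistency. Thus the argument also covers systems with equations. By the Farkas lemma, the other three distances are the distances to consistency of

$$\{A'y=0,\ b'y\ge1,\ y\ge0\},\qquad\{A'y=c,\ y\ge0\},\qquad\{Au\ge0,\ -c'u\ge1\}.$$

Here the entries of $A,b,c$ keep their tolerances, each occurs at most once in each system, and all other coefficients are exact. Finally, $int(\Pi_s)=int(\Pi_c)\cap int(\Pi_d)$. ■

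## 4 Total ill-posedness with exact constraints

In this section $T\neq\emptyset$ indexes only the uncertain constraints, and $C$ is formed from them. The exact constraints are written as $x\in X$. We assume that

$$X=Q+R,$$

where $Q$ is a nonempty compact convex set and $R$ is a closed convex cone. Every nonempty polyhedron has this form. Define

$$\varphi(a,b):=\sup_{x\in X}(a'x-b),\qquad U:=\{u\in R\setminus\{0_n\}\mid a_t'u\ge0,\ t\in T\}.$$

The function $\varphi$ is finite exactly when $-a\in R^o$. On that convex set it is continuous, and the supremum is attained in $Q$.

**Theorem 2** *Let $T$ be arbitrary, let $\{(a_t,b_t),\ t\in T\}$ be bounded, and let $X=Q+R$ be as above. In the row model, a problem $\pi\in bd(\Pi_c)$ is totally ill-posed if and only if at least one of the following conditions holds:*

(i) *$\varphi$ vanishes at some point of $cl(C)$;*

(ii) *$c'u\ge0$ for some $u\in U$.*

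**Proof.** We begin with two observations. First,

$$\varphi(\bar a,\bar b)\le0\quad\text{for some }(\bar a,\bar b)\in cl(C). \tag{4}$$

Otherwise the lower semicontinuous function $\varphi$ would have a positive infimum on the compact set $cl(C)$. The minimax theorem [21, Corollary 37.3.2] would give $x\in X$ with $\inf_t(a_t'x-b_t)>0$, and then $\pi\in int(\Pi_c)$. If $\pi$ is consistent, then $\varphi\ge0$ on $cl(C)$, so (4) implies (i).

Second, suppose that $\pi$ is inconsistent and that $x^r$ is feasible for $\pi_r$, where $\pi_r\to\pi$. Then $\|x^r\|\to\infty$, since a cluster point would be feasible for $\pi$. Every cluster point of $x^r/\|x^r\|$ lies in $U$. In particular $U\ne\emptyset$.

*Sufficiency.* Any consistent problem satisfying (i) belongs to $cl(\Pi_s)$. To see this, let $x^0$ be feasible and let $\varphi(a,b)=0$ with $(a,b)\in cl(C)$. For $\varepsilon>0$, replace the uncertain constraints by

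$$a_t'x-b_t+\varepsilon c'(x-x^0)\ge0,\qquad t\in T.$$

The point $x^0$ remains feasible. It is optimal, because every feasible $x$ satisfies $\varepsilon c'(x-x^0)\ge b-a'x\ge0$.

Now let $\pi$ be inconsistent. Choose $(a,b)\in cl(C)$ with $\varphi_0:=\varphi(a,b)\le0$, taking $\varphi_0=0$ if (i) holds. Let $x^0\in X$ satisfy $a'x^0-b=\varphi_0$. Given $u\in U$ and $h\in\mathbb R^n$ with $h'u>0$, put $x^\rho:=x^0+\rho u$ for large $\rho$, and define $\pi_\rho$ by replacing $a_t$ with

$$a_t^\rho:=a_t-\frac{a_t'x^0-b_t}{h'x^\rho}\,h.$$

The coefficients are bounded, so $\pi_\rho\to\pi$ as $\rho\to\infty$. Also $(a_t^\rho)'x^\rho-b_t=\rho a_t'u\ge0$, so $x^\rho$ is feasible. The change is linear in $(a_t,b_t)$, and hence the set $C_\rho$ associated with $\pi_\rho$ satisfies

$$\Big(a-\frac{\varphi_0}{h'x^\rho}h,\ b\Big)\in cl(C_\rho). \tag{5}$$

If (i) holds, take any $u\in U$ and $h=u$. By (5), $\pi_\rho$ is a consistent problem satisfying (i), so $\pi_\rho\in cl(\Pi_s)$.

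If (i) fails and (ii) holds, then $\varphi_0<0$. Take $u$ as in (ii). After an arbitrarily small change of $c$ we may assume $c'u>0$, and we take $h=c$. By (5), every feasible point $x$ of $\pi_\rho$ satisfies

$$0\le a'x-b-\varphi_0\frac{c'x}{c'x^\rho}\le\varphi_0\Big(1-\frac{c'x}{c'x^\rho}\Big).$$

Since $c'x^\rho>0$, the point $x^\rho$ is optimal. In both cases $\pi\in cl(\Pi_s)$.

*Necessity.* We may assume that $\pi$ is inconsistent and that (ii) fails. Let $\pi_r\to\pi$ be solvable problems, with objective vectors $c^r$, associated sets $C_r$ and feasible points $x^r$. Along a subsequence, $x^r/\|x^r\|\to u\in U$, and $c'u<0$.

The vector $c^r$ is nonnegative on $\{v\in R\mid (a_t^r)'v\ge0,\ t\in T\}$, since $\pi_r$ is bounded. By the bipolar theorem there are $\lambda_r\ge0$, $(a^r,b^r)\in C_r$ and $g^r\in R^o$ such that

$$\hat c^r:=\lambda_ra^r+g^r\longrightarrow c.$$

Choose $q^r\in Q$ with $x^r-q^r\in R$. As $(a^r)'x^r\ge b^r$, we get

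$$\lambda_r\big((a^r)'q^r-b^r\big)\ge\lambda_r(a^r)'(q^r-x^r)\ge(\hat c^r)'(q^r-x^r)\longrightarrow+\infty.$$

The numbers $(a^r)'q^r-b^r$ are bounded. They are therefore eventually positive, and $\lambda_r\to\infty$.

Along a further subsequence, $(a^r,b^r)\to(a,b)\in cl(C)$ and $q^r\to q\in Q$. Then $-a=\lim g^r/\lambda_r\in R^o$ and $a'q-b\ge0$, so $0\le\varphi(a,b)<+\infty$. By (4) and continuity, $\varphi$ vanishes somewhere on the segment joining $(a,b)$ and $(\bar a,\bar b)$. ■

For $X=\mathbb R^n$, condition (i) reads $0_{n+1}\in cl(C)$, and one recovers the bounded case of [7, Theorem 1]. In general (i) asks a convex function to reach a level from below, which is the source of the following hardness result.

**Theorem 3** *Consider rational problems with finitely many constraints in the row model.*

(i) *If the exact constraints are homogeneous, total ill-posedness is decidable in polynomial time.*

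(ii) *In general it is NP-complete, even if all coefficients lie in $\{0,\pm1\}$ and the exact constraints are bounds on single variables.*

**Proof.** Theorem 1 decides whether $\pi\in bd(\Pi_c)$. If so, $X=\{x\mid Gx\ge h\}$ and $T$ are nonempty, and Theorem 2 applies. Its condition (ii) asks whether a polyhedral cone is nonzero, which takes $2n$ linear programs.

We may take for $Q$ the convex hull of finitely many rational points of polynomial size [24, Theorem 10.2]. Condition (i) of Theorem 2 holds if and only if, for one of these points $x^0$, the linear system

$$y,\nu\ge0,\quad\sum_ty_t=1,\quad A'y+G'\nu=0,\quad b'y+h'\nu\ge0,\quad y'(Ax^0-b)=0$$

is consistent. Moreover, consistency for any $x^0\in X$ implies that condition. So $x^0$ is an NP certificate. If $h=0$ we can take $Q=\{0_n\}$, which proves (i).

For hardness, take a 3SAT instance with variables $1,\dots,p$ and clauses $D$, and write $\bar\imath$ for the negation of $i$. Minimize $-x_0$ subject to the exact bounds $x_0\ge0$, $-1\le\xi_i\le1$, $\zeta_D\ge0$ and the uncertain constraints

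$$\xi_i+\eta_i-\sum_{D\ni i}\zeta_D\ge1,\qquad-\xi_i+\eta_i-\sum_{D\ni\bar\imath}\zeta_D\ge1\quad(i=1,\dots,p),\qquad\sum_D\zeta_D-\sum_i\eta_i\ge0.$$

Adding these with weights $\frac12,\frac12,1$ gives $-\frac12\sum_D\zeta_D\ge p$, so the problem is inconsistent. It becomes consistent when $\varepsilon x_0$ is added to each left-hand side. Hence it lies in $bd(\Pi_c)$.

An element of $U$ has $\xi=0$. The same weighted sum gives $\zeta=0$, and then $\eta=0$. Thus $U$ is the positive $x_0$-axis, and condition (ii) of Theorem 2 fails.

Consider a convex combination of the uncertain constraints, with weights $y_i,y_{\bar\imath},y_0$. At the corresponding point of $C$, the function $\varphi$ is finite if and only if

$$y_i+y_{\bar\imath}=y_0\ \text{ for all } i,\qquad\sum_{l\in D}y_l\ge y_0\ \text{ for all } D.$$

In that case $y_0>0$, and the value of $\varphi$ is

$$\sum_i\big(|y_i-y_{\bar\imath}|-y_i-y_{\bar\imath}\big)=-2\sum_i\min\{y_i,y_{\bar\imath}\}.$$

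This vanishes exactly when the numbers $y_i/y_0$ form a satisfying assignment. ■

## 5 Total ill-posedness with exact zeros

We now work in the sparse model. It is known that splitting an equation into two inequalities changes the stability of a system [6]. We use this effect to let an arbitrarily small perturbation select a vector $y$ of weights. Dual consistency will force all split equations to select nearly the same weights, while primal consistency will impose bilinear relations between $y$ and $x$.

Let $f_1,\dots,f_l$ be nonzero real polynomials of degree at most two in $p\ge1$ variables, and let

$$V:=\{\xi\in[\tfrac12,2]^p\mid f_1(\xi)=\dots=f_l(\xi)=0\}.$$

Vectors $x,y\in\mathbb R^{p+1}$ are indexed from $0$. For $x_0>0$ we put $\xi(x):=(x_1,\dots,x_p)/x_0$.

Turn each polynomial into a bilinear form by replacing the monomials $1$, $\xi_j$ and $\xi_i\xi_j$ ($i\le j$) with $y_0x_0$, $y_0x_j$ and $y_ix_j$. List these $l$ forms, the $p$ forms $y_ix_0-y_0x_i$, and the negatives of all of them, as $y'B_1x,\dots,y'B_Kx$. Then $\sum_kB_k=0$. For $x_0>0$ and $y\ne0$,

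$$y'B_kx\ge0\ \text{ for all } k\iff y\text{ is a multiple of }x\text{ and } f_1(\xi(x))=\dots=f_l(\xi(x))=0. \tag{6}$$

Let $E$ be the set of pairs $e=(k,i)$ such that row $i$ of $B_k$ is nonzero, and put $\ell_e(x):=(B_kx)_i$. Let $E_k$ be the set of pairs in $E$ with first entry $k$, and $E^i$ the set of those with second entry $i$. Each $E^i$ has at least two elements. Fix a permutation $\sigma$ of $E$ whose cycles are the sets $E^0,\dots,E^p$.

**Definition 2** *We denote by $\pi_V$ the following problem in the variables $x,d,s,z$:*

$$\begin{array}{llll}
\text{Inf} & -\sum_{e\in E}d_e\\[2pt]
\text{s.t.} & x_0\ge1, & & \text{(a)}\\[2pt]
& 2x_i-x_0\ge0,\quad 2x_0-x_i\ge0,\quad d_e\ge0, & i=1,\dots,p,\ e\in E, & \text{(b)}\\[2pt]
& \ell_e(x)+d_e-d_{\sigma(e)}-s_e\ge0, & e\in E, & \text{(c)}\\[2pt]
& \sum_{e\in E_k}s_e-z_k\ge0,\quad z_k-\sum_{e\in E_k}s_e\ge0, & k=1,\dots,K. & \text{(d)}
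\end{array}$$

The numbers of variables, constraints and nonzero coefficients are linear in $p$ plus the total number of monomials of $f_1,\dots,f_l$.

**Theorem 4** *In the sparse model, $\pi_V\in\Pi_c\cap bd(\Pi_c)\cap bd(\Pi_d)$, and the following statements hold.*

(i) *For every $\xi\in V$ there are solvable problems arbitrarily close to $\pi_V$ all of whose feasible points satisfy $\xi(x)=\xi$.*

(ii) *If $\pi_r\to\pi_V$, each $\pi_r$ is solvable, and $(x^r,d^r,s^r,z^r)$ is feasible for $\pi_r$, then $\xi(x^r)$ is defined for large $r$, is bounded, and has all its cluster points in $V$.*

*Consequently, $\pi_V$ is totally ill-posed if and only if $V\ne\emptyset$.*

**Proof.** For any $x$ and $d$, constraints (c) and (d) can be met by a suitable choice of $s$ and $z$. So $\pi_V$ is consistent and unbounded, and $\pi_V\notin\Pi_d$.

Let $0<\varepsilon<1$, let $y\in\mathbb R^{p+1}$ satisfy $0<y_i\le1$ for all $i$, and write $y_e:=y_i$ for $e\in E^i$. Define $\pi(y,\varepsilon)$ by two changes:

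* in constraint (c) with index $e$, the coefficient of $d_e$ becomes $1-\varepsilon$;
* in the first inequality of (d), the coefficient of $s_e$ becomes $1+\varepsilon y_e$.

Its distance from $\pi_V$ is at most $\varepsilon$. A number $z_k$ satisfying the modified (d) exists if and only if $\sum_{e\in E_k}y_es_e\ge0$. Since $y>0$, eliminating $s$ as well reduces (c) and (d) to

$$y'B_kx+\sum_{e\in E_k}y_e\big((1-\varepsilon)d_e-d_{\sigma(e)}\big)\ge0,\qquad k=1,\dots,K. \tag{7}$$

Add these inequalities. As $\sum_kB_k=0$ and $y_{\sigma(e)}=y_e$, the result is $-\varepsilon\sum_ey_ed_e\ge0$, which forces $d=0$.

Only the homogeneous constraints (b)–(d) were used here, so $\pi(y,\varepsilon)\in\Pi_d$ by the Farkas lemma. This proves $\pi_V\in bd(\Pi_d)$.

By (6) and (7), $(x,d)$ extends to a feasible point of $\pi(y,\varepsilon)$ if and only if $d=0$, $x_0\ge1$, $x$ is a multiple of $y$, and $\xi(y)\in V$. Taking $\xi(y)=(3,\dots,3)$ gives inconsistent problems, so $\pi_V\in bd(\Pi_c)$. Taking $\xi(y)=\xi\in V$ gives consistent problems whose objective vanishes on the feasible set. This proves (i).

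For (ii), we may assume $\varepsilon_r:=\delta(\pi_r,\pi_V)<1$, so that every coefficient keeps its sign. Put $\gamma_r:=(1+\varepsilon_r)/(1-\varepsilon_r)$, which tends to 1. From (a) and (b),

$$x_0^r>0,\qquad\frac1{2\gamma_r}\le\frac{x_i^r}{x_0^r}\le2\gamma_r.$$

Thus $\xi(x^r)$ is bounded, and its cluster points lie in $[\frac12,2]^p$.

All right-hand sides of $\pi_r$ are nonnegative, so its feasible set is closed under multiplication by scalars greater than 1. If $d^r$ were nonzero, the objective would be negative at the given point and $\pi_r$ would be unbounded. Hence $d^r=0$.

Take a solution of the dual system of $\pi_r$, and let $\lambda_e^r\ge0$ be the multiplier of constraint (c) with index $e$. The variable $d_{\sigma(e)}$ has a negative cost. It occurs with a negative coefficient in (c) with index $e$, with positive coefficients in (c) with index $\sigma(e)$ and in its sign constraint, and nowhere else. Its dual equation therefore gives

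$$(1-\varepsilon_r)\lambda^r_{\sigma(e)}-(1+\varepsilon_r)\lambda_e^r<0,\quad\text{that is,}\quad\lambda^r_{\sigma(e)}<\gamma_r\lambda_e^r.$$

In particular every $\lambda_e^r$ is positive. Put $y_i^r:=\max\{\lambda_e^r\mid e\in E^i\}$. Following the cycle $E^i$ from $e$ to an index where the maximum is attained, we obtain

$$\gamma_r^{-|E|}\,y_i^r\le\lambda_e^r\le y_i^r,\qquad e\in E^i. \tag{8}$$

Fix $k$. The variables $z_k$ and $s_e$, $e\in E_k$, have zero cost. They occur only in the constraints (c) with $e\in E_k$ and in the two constraints (d) with index $k$. So they cancel when these constraints are added with their dual multipliers. Since $d^r=0$, what remains is

$$\sum_{e\in E_k}\lambda_e^r\,\ell_e^r(x^r)\ge0, \tag{9}$$

where $\ell_e^r\to\ell_e$ are the perturbed linear forms.

Let $\xi$ be a cluster point of $\xi(x^r)$. Pass to a subsequence along which $\xi(x^r)\to\xi$ and $y^r/\|y^r\|\to y$. Dividing (9) by $x_0^r\|y^r\|$ and using (8), we get $y'B_k\binom1\xi\ge0$ for every $k$. As $y\ne0$, (6) gives $\xi\in V$. ■

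**Corollary 1** *For every compact semialgebraic set $S\subset[\frac12,2]^q$ there is a linear program with real coefficients having the following property in the sparse model. The limits of $(x_1,\dots,x_q)/x_0$, taken over optimal solutions of problems converging to it, form exactly the set $S$.*

**Proof.** By [4, Theorem 2.7.2], $S$ is a finite union of sets $\{\xi\mid g_{ji}(\xi)\ge0\text{ for all }i\}$, each defined by finitely many polynomials. So $S$ is the projection of the zero set of

$$\prod_j\sum_i\big(g_{ji}(\xi)-\zeta_{ji}^2\big)^2,$$

with $\xi\in[\frac12,2]^q$ and $\zeta$ in a sufficiently large box. Introducing a variable for each intermediate result in the evaluation of this polynomial gives equations of degree at most two. All auxiliary variables are bounded, so their ranges can be mapped affinely onto $[\frac12,2]$. Thus $S$ is a coordinate projection of a set $V$, and Theorem 4 applies. ■

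We can now prove the main result. The device of replacing "for all $\varepsilon>0$" by a constant defined through repeated squaring is taken from [23] and [15].

**Theorem 5** *For rational problems with finitely many constraints in the sparse model, deciding total ill-posedness is ∃ℝ-complete, and so is deciding whether $\pi\in bd(\Pi_s)$. Both questions remain ∃ℝ-hard for problems in $\Pi_c\cap bd(\Pi_c)\cap bd(\Pi_d)$ with coefficients in $\{0,\pm1,\pm2\}$. Both belong to ∃ℝ for arbitrary rational tolerances.*

**Proof.** Apply Theorem 4 to the systems of Proposition 1(iii). The problem $\pi_V$ is built in polynomial time and has coefficients in $\{0,\pm1,\pm2\}$. This proves hardness.

By Theorem 1, it remains to show that the question "$\pi\in cl(\Pi_s)$" belongs to ∃ℝ. Let $\Phi(\varepsilon)$ state that there exist $\pi_1=(A_1,b^1,c^1)$, $x$ and $y$ with

$$|\pi_1-\pi|\le\varepsilon\omega,\qquad A_1x\ge b^1,\qquad A_1'y=c^1,\qquad y\ge0. \tag{10}$$

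Then $\pi\in cl(\Pi_s)$ if and only if $\Phi(\varepsilon)$ holds for all $\varepsilon>0$. By Proposition 1(iv), this is equivalent to $\Phi(2^{-2^m})$ for an explicit $m$ that is polynomial in the input length. That number is defined by the equations $2\varepsilon_0=1$ and $\varepsilon_{i+1}=\varepsilon_i^2$, $i<m$. Adjoining them gives an existential sentence of polynomial length. ■

The hardness does not depend on the format (1). The dual of $\pi_V$ is an inconsistent problem in standard form with the same coefficients, and it is a limit of solvable problems exactly when $V\neq\emptyset$.

The same difficulty arises for problems that are solvable and stably consistent. A natural question about such a problem is whether a slightly rounded version, whenever it has an optimal solution, must have nearly the right optimal value.

**Theorem 6** *For rational solvable problems with finitely many constraints in the sparse model, it is ∃ℝ-complete to decide whether the restriction of the optimal value function to $\Pi_s$ is discontinuous at $\pi$. Hardness holds even for $\pi\in int(\Pi_c)$.*

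**Proof.** Modify $\pi_V$ as follows. Replace (a) by $x_0\ge0$, introduce variables $g,u,w$, take $-g-\sum_ed_e$ as objective, and add the constraints

$$-g\ge-1,\qquad x_0-g\ge0,\qquad u-w-x_0-\sum_ed_e\ge0,\qquad w-u\ge0.$$

The last two force $x_0=0$ and $d=0$, so the optimal value is $0$. The origin is feasible for all problems at distance less than 1.

Suppose that $V\ne\emptyset$. Make the changes defining $\pi(y,\varepsilon)$, with $\xi(y)\in V$, and replace $u$ by $(1+\varepsilon)u$ in the third new constraint. The last two constraints can now always be met, by taking $u=w$ large. As before $d=0$, while $x_0$ can be arbitrarily large. The optimal value is $-1$, so there is a discontinuity.

Conversely, suppose that solvable problems with nonzero optimal values converge to the nominal one. Consider one of them, at distance less than 1. A feasible point stays feasible if $g$ is set to $0$ and the point is then multiplied by a positive scalar. Hence $d=0$ on the feasible set. Some feasible point has $x_0>0$, since otherwise the value would be $0$.

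Take a dual solution and add the last two constraints with their multipliers. The variables $u$ and $w$ cancel. Evaluating at a feasible point with $x_0>0$ shows that the multiplier of the third new constraint is zero. So the dual equations of $d,s,z$ are those used in the proof of Theorem 4(ii). Thus (8) and (9) hold, and that proof gives $V\ne\emptyset$.

For membership, compute the optimal value $v$ of $\pi$, and add to (10) the conditions $(c^1)'x=(b^1)'y$ and $|(c^1)'x-v|\ge\eta$. Discontinuity means that, for all small $\eta>0$, this system is consistent for every $\varepsilon>0$. By Proposition 1(iv) we may replace $\eta$ by a constant defined by polynomially many squarings. After adjoining these squarings to the system, we do the same with $\varepsilon$. ■

Our last result shows that allowing a large error in the distance to solvability does not remove NP-hardness. It is a gap version of the hardness theorem of [12].

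**Theorem 7** *In the sparse model, for problems with coefficients in $\{0,\pm1\}$, it is NP-hard to distinguish between the following two cases:*

(i) *$\pi$ is totally ill-posed;*

(ii) *no problem with the sign pattern of $\pi$ is solvable, so that $\delta(\pi,\Pi_s)\ge1$.*

**Proof.** Take an instance of Monotone SAT. Let $\mathcal P$ and $\mathcal N$ be its families of unnegated and negated clauses, regarded as sets of variables. We may assume $\mathcal P\neq\emptyset$. Consider

$$\begin{array}{lll}
\text{Inf}&-\sum_{D\in\mathcal N}g_D\\[2pt]
\text{s.t.}&u_i-w_i-h_i\ge0,\quad w_i-u_i\ge0,\quad u_i\ge0,\quad h_i\ge0,&\text{for all }i,\\[2pt]
&\sum_{i\in D}h_i\ge1,&D\in\mathcal P,\\[2pt]
&u_i-g_D\ge0,&i\in D\in\mathcal N.
\end{array}$$

In any problem with this sign pattern, eliminating $w_i$ leaves $\alpha_iu_i\ge h_i$ for some real $\alpha_i$. The nominal problem has $\alpha_i=0$ and is inconsistent. Arbitrarily small perturbations give the $\alpha_i$ any prescribed signs.

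Given a satisfying assignment, make $\alpha_i$ positive for true variables and negative for false ones. The problem is then consistent. False variables have $u_i=0$, so every $g_D\le0$ and the problem is solvable. Hence (i) holds.

Conversely, suppose that some problem with this sign pattern is solvable, and call $i$ true if $\alpha_i>0$. By consistency, every clause in $\mathcal P$ contains a true variable. If some $D\in\mathcal N$ contained only true variables, then $g_D$ and the $u_i$, $i\in D$, could be increased without bound. So the assignment is satisfying. An unsatisfiable instance therefore gives (ii). ■

This limits what can be computed from approximate data in the setting of [20] and [11]. Consider a polynomial-time algorithm that, given $\pi$ and $\varepsilon>0$, either correctly certifies that no problem within relative distance $\varepsilon$ is solvable, or gives no answer. Unless P = NP, for every polynomial $q$ there is a problem of bit length $L$ on which it gives no answer for $\varepsilon=2^{-q(L)}$, although the signs of the coefficients already determine the answer.

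## 6 Examples and counterexamples

In the full model every problem in $cl(bd(\Pi_c)\cap\Pi_c)$ is totally ill-posed, and the sufficient conditions of [7] rest on this fact. The first example shows that it fails in the sparse model.

**Example 1** Consider

$$\text{Inf }-x_2\quad\text{s.t. }x_1\ge1,\ -x_1\ge-1.$$

This problem lies in $bd(\Pi_c)\cap\Pi_c$. In the sparse model $x_2$ never enters the constraints, so no nearby problem is solvable.

The next example shows that (2) does not carry over to the row model.

**Example 2** For $\beta>0$, minimize $-x_1$ subject to the uncertain constraints $x_2\ge1$, $-x_2\ge1$ and the exact bounds $x_1\ge0$, $|x_2|\le\beta$. The problem lies in $bd(\Pi_c)$, and $U$ is the positive $x_1$-axis. On $C$ the function $\varphi$ takes the values

$$\beta|2\lambda-1|-1,\qquad 0\le\lambda\le1.$$

By Theorem 2 the problem is totally ill-posed if and only if $\beta\ge1$. Criterion (2), applied to all five constraints, holds for every $\beta>0$. Applied only to the two uncertain ones it also holds for every $\beta>0$, since then $0_2\in bd(Z^+)$.

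In the sparse model, rational data can single out an irrational limit.

**Example 3** Take $p=1$ and $f_1(\xi)=\xi^2-2$. Then $\pi_V$ has coefficients in $\{0,\pm1,\pm2\}$ and is totally ill-posed. On its feasible set the ratio $x_1/x_0$ fills $[\frac12,2]$. Nevertheless, along every sequence of solvable problems converging to $\pi_V$, the optimal solutions satisfy $x_1/x_0\to\sqrt2$.

Finally, the lower bound of Theorem 1(ii) has no counterpart for solvability.

**Example 4** For $p\ge2$, consider the polynomials

$$2\xi_1-1,\qquad\xi_{i+1}-1-(\xi_i-1)^2\quad(i=1,\dots,p-1),\qquad\xi_p-1.$$

The first $p$ of them have a single common zero. It lies in $[\frac12,2]^p$ and has $\xi_p=1+\eta$, where $\eta:=2^{-2^{p-1}}$. Hence $V=\emptyset$, and $\pi_V\notin cl(\Pi_s)$ by Theorem 4.

Replacing the last polynomial by $\xi_p-(1+\eta)$ changes two coefficients of $\pi_V$ by the relative amount $\eta$. By Theorem 4 again, the resulting problem is totally ill-posed. Thus, in the sparse model,

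$$0<\delta(\pi_V,\Pi_s)\le2^{-2^{p-1}},$$

although $\pi_V$ has only $O(p)$ variables, constraints and nonzero coefficients, all of the latter in $\{\pm1,\pm2\}$. So exponentially many correct digits of the data are needed to establish that it has no optimal solution.

This order of magnitude cannot be exceeded. Proposition 1(iv), applied to (10), shows that a positive distance to solvability is at least $2^{-2^{O(p)}}$ for all problems of this size with such coefficients.
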